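\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\dto}{\stackrel{\mathcal D}{\longrightarrow}}

\title{The plug-in estimator for bivariate current status data:\\ a short proof of its limit law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bivariate current status model, the distribution function at a point can be estimated by a relative frequency over a small square. Groeneboom \cite{G} showed that this plug-in estimator is asymptotically normal at rate $n^{1/3}$ and found its asymptotic bias and variance.

We give a shorter proof of this theorem. The classical sign argument for ratios reduces the problem to one scalar sum. With a suitable centering and scaling, the first two moments of its terms are exact one-line formulas, and the limit of its characteristic function can be read off. There is no random remainder to bound and no law of large numbers for the denominator. Empty squares and a vanishing limit variance need no separate treatment.
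\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $(X,Y)$ be an unobservable random vector with distribution function $F_0$, and let $(T,U)$ be a pair of inspection times with distribution $G$, independent of $(X,Y)$. Bivariate current status data are independent copies $(T_j,U_j,\Delta_{j1},\Delta_{j2})$, $j=1,\dots,n$, of $(T,U,\Delta_1,\Delta_2)$, where $\Delta_1=1_{\{X\le T\}}$ and $\Delta_2=1_{\{Y\le U\}}$. The only property of the model that we need is
\begin{equation}
\label{regression}
P\{\Delta_1\Delta_2=1\mid T,U\}=F_0(T,U).
\end{equation}

Groeneboom \cite{G} estimates $F_0(t,u)$ by averaging $\Delta_{j1}\Delta_{j2}$ over the inspection times in a square around $(t,u)$. The limit law of this estimator, Theorem 2.1 of \cite{G}, is the subject of the present note. The other limit statement of that paper, on the smoothed maximum likelihood estimator, is formulated there as a conjecture, and we do not address it.

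By \eqref{regression}, the estimator is a Nadaraya--Watson estimator with a uniform kernel. The asymptotic normality of such ratios has a long history, see, e.g., \cite{Schuster} and, for a recent general treatment, \cite{SZ}. The proof in \cite{G} conditions on the inspection times and splits the error into two random ratios. It needs a central limit theorem for the first numerator, a mean and a variance estimate for the second, and a law of large numbers for the denominator. A related plug-in estimator is treated in \cite{GJW} by the bivariate Lindeberg--Feller theorem and the delta method. One can economize by centering the numerator at $F_0(t,u)$ and keeping it in one piece, but the denominator then still needs a limit theorem of its own.

Below we use only that the denominator is nonnegative. This idea is old. Expressing the distribution of a ratio through the sign of a linear combination goes back to Geary \cite{Geary}, see also \cite{Fieller}, and the two-sided inequality we use is the one familiar from Huber's treatment of monotone estimating equations \cite{Huber}. Closest in spirit is the work on ratios of sums in \cite{NU} and \cite{Novak}. The latter obtains bounds of Berry--Esseen type and applies them to nonparametric regression; no such bound is needed here. Centering at the ratio of expectations and scaling by the probability of the window are also standard, see, e.g., \cite{DL} and \cite{SZ}, respectively. Our contribution is to combine these devices for the $0$--$1$ responses in \eqref{regression}, where they leave only one characteristic function to be computed.

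Section \ref{sec:limit} explains the reduction and states the theorem. Section \ref{sec:smooth} discusses how the smoothness condition of \cite{G} on the inspection times has to be read, and Section \ref{sec:conclusion} contains some final comments. The complete proof is in the Appendix.

\section{The limit law of the plug-in estimator}
\label{sec:limit}
Fix a point $(t,u)$ and bandwidths $h_n>0$. Let $N_n$ be the number of pairs $(T_j,U_j)$ in the square $A_n=[t-h_n,t+h_n]\times[u-h_n,u+h_n]$. The plug-in estimator is
\begin{equation}
\label{estimator}
\tilde F_n(t,u)=\frac1{N_n}\sum_{j=1}^n\Delta_{j1}\Delta_{j2}1_{A_n}(T_j,U_j),
\end{equation}
with an arbitrary real value if $N_n=0$.

Write $G(A_n)=P\{(T,U)\in A_n\}$ and, when this probability is positive, define the constants
\begin{equation}
\label{constants}
p_n=\frac1{G(A_n)}\int_{A_n}F_0\,dG,\qquad \e_n=\{nG(A_n)\}^{-1/2}.
\end{equation}
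By \eqref{regression}, an observation that falls in $A_n$ is a coin toss with success probability $p_n$, and the expected number of tosses is $\e_n^{-2}$. So $p_n$ is the natural center of the estimator and $\e_n$ its natural scale. Furthermore, for every real $a$,
\begin{equation}
\label{sign}
\sum_{j=1}^n\{\Delta_{j1}\Delta_{j2}-a\}1_{A_n}(T_j,U_j)=N_n\{\tilde F_n(t,u)-a\},
\end{equation}
also when $N_n=0$. To compare the estimator with the level $a=p_n+x\e_n$, we can therefore look at the sign of a sum of independent terms. In the Appendix this leads to the following result.

\begin{theorem}[Groeneboom \cite{G}, Theorem 2.1]
\label{th:main}
Let $F_0$ be twice differentiable at $(t,u)$. Let $G$ have a density $g$ near $(t,u)$ which is differentiable and strictly positive at $(t,u)$. If $n^{1/3}h_n^2\to c\in(0,\infty)$, then
\[
n^{1/3}\{\tilde F_n(t,u)-F_0(t,u)\}\dto N(\beta,\sigma^2),
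\]
where, with all functions evaluated at $(t,u)$,
\begin{equation}
\label{parameters}
\beta=c\left\{\frac{\partial_1^2F_0+\partial_2^2F_0}{6}
+\frac{\partial_1F_0\,\partial_1g+\partial_2F_0\,\partial_2g}{3g}\right\},
\qquad
\sigma^2=\frac{F_0(1-F_0)}{4cg}\,.
\end{equation}
\end{theorem}

Here $N(\beta,0)$ is the point mass at $\beta$. We do not need the continuity of the derivatives or the restriction to the unit square assumed in \cite{G}.

\begin{remark}
\label{rem:general}
The probabilistic part of the proof uses no smoothness. It shows that
\begin{equation}
\label{general}
\frac{\tilde F_n(t,u)-p_n}{\e_n}\dto N\bigl(0,p(1-p)\bigr)
\qquad\text{whenever }\e_n\to0\text{ and }p_n\to p.
\end{equation}
In particular, if both differentiability conditions of Theorem \ref{th:main} are weakened to continuity at $(t,u)$, then $p_n\to F_0(t,u)$ and $G(A_n)\sim4h_n^2g(t,u)$, and we still have
\begin{equation}
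\label{centered}
n^{1/3}\{\tilde F_n(t,u)-p_n\}\dto N(0,\sigma^2).
\end{equation}
\end{remark}

\section{The smoothness condition on the observation distribution}
\label{sec:smooth}
This section is not used in the proof. In \cite{G} the observation distribution is assumed to be twice continuously differentiable. Since \eqref{parameters} contains the derivatives of $g$, and the proof in \cite{G} expands $g$ to first order, this assumption must be understood to include differentiability of the density, which is what Theorem \ref{th:main} asks for. One might try a weaker reading, in which the \emph{distribution function} $G$ is of class $C^2$ and the two partial derivatives of $g$ merely exist at $(t,u)$. The following example shows that the statement would then be false.

Take $(t,u)=(\tfrac12,\tfrac12)$ and, on the unit square,
\[
F_0(v,w)=vw,\qquad g(v,w)=1+\psi(v-\tfrac12,w-\tfrac12),\qquad
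\psi(z_1,z_2)=\frac{z_1z_2^2}{z_1^2+z_2^2},\quad\psi(0,0)=0.
\]
As $\psi$ is odd and $|\psi(z_1,z_2)|\le|z_1|$, the function $g$ is a continuous, strictly positive probability density. As $\psi$ is homogeneous of degree one and smooth away from the origin, $g$ is Lipschitz, with bounded partial derivatives that are continuous except at $(t,u)$. By dominated convergence, $\partial_1^2G(v,w)=\int_0^w\partial_1g(v,y)\,dy$ exists and is continuous, and likewise $\partial_2^2G$. The mixed derivatives equal $g$, so $G$ is of class $C^2$ on $(0,1)^2$.

Since $\psi$ vanishes on both axes, $\partial_1g(t,u)=\partial_2g(t,u)=0$, and \eqref{parameters} would give $\beta=0$. But for $h_n\le\frac12$, and with $Z=(Z_1,Z_2)$ uniform on $[-1,1]^2$, symmetry gives $G(A_n)=4h_n^2$ and
\[
p_n-F_0(t,u)=E\bigl[\{\tfrac12h_n(Z_1+Z_2)+h_n^2Z_1Z_2\}\{1+h_n\psi(Z)\}\bigr]=\kappa h_n^2,
\quad \kappa=\tfrac12E\frac{Z_1^2Z_2^2}{Z_1^2+Z_2^2}>0.
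\]
By \eqref{centered}, the limit distribution has mean $c\kappa\ne0$.

Our argument also covers every case in which the statement does hold under the weaker reading. Indeed, \eqref{centered} remains valid there, so the conclusion of the theorem is equivalent to the deterministic relation $n^{1/3}\{p_n-F_0(t,u)\}\to\beta$.

\section{Concluding remarks}
\label{sec:conclusion}
The proof needs one Taylor expansion for the bias and one limit for a scalar sum. The second step does not depend on the shape of $A_n$, on the dimension, or on the order of the bandwidth.

For instance, let $F_0$ and $G$ be uniform on $[0,1]^2$, and keep $h_n=h$ fixed with $A_n\subset[0,1]^2$. Then $p_n=tu$ and $\e_n=1/(2h\sqrt n)$, so \eqref{general} gives
\[
\sqrt n\,\{\tilde F_n(t,u)-tu\}\dto N\Bigl(0,\frac{tu(1-tu)}{4h^2}\Bigr).
\]
This is the parametric rate anticipated in the simulation study of \cite{G}.

The argument does rely on nonnegative weights, and it does not carry over unchanged to higher order kernels.

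\section{Appendix}
\label{sec:appendix}
Apart from calculus and the basic properties of convergence in distribution, we use only L\'evy's continuity theorem: if $Ee^{isV_n}\to Ee^{isV}$ for all real $s$, then $V_n\dto V$ (\cite{Billingsley}, Theorem 26.3).

\medskip\noindent
{\bf Proof of Theorem \ref{th:main}.}
Put $\tau=(t,u)$, $p=F_0(\tau)$ and $h=h_n$. We first find the behavior of the constants \eqref{constants}. Let $Z$ be uniform on $[-1,1]^2$. With derivatives taken at $\tau$, and remainders uniform in $Z$,
\[
\{F_0(\tau+hZ)-p\}\,g(\tau+hZ)
=\{hZ'\nabla F_0+\tfrac12h^2Z'(\nabla^2F_0)Z+o(h^2)\}\{g(\tau)+hZ'\nabla g+o(h)\}.
\]
Since $EZ=0$ and $EZZ'=\frac13I$, this product has expectation
\[
h^2\bigl\{\tfrac16g(\tau)\operatorname{tr}\nabla^2F_0+\tfrac13(\nabla F_0)'\nabla g+o(1)\bigr\}.
\]
Dividing it by $Eg(\tau+hZ)=G(A_n)/(4h^2)$, which tends to $g(\tau)$, gives $p_n-p$. Hence
\begin{equation}
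\label{limits}
n^{1/3}(p_n-p)\to\beta,\qquad n^{1/3}\e_n\to\{4cg(\tau)\}^{-1/2}.
\end{equation}

Next we prove \eqref{general}, using only $p_n\to p$ and $\e_n\to0$. Let $R_n=\{\tilde F_n(\tau)-p_n\}/\e_n$ and $\xi\sim N(0,p(1-p))$. Fix $x$ with $P\{\xi=x\}=0$, and put
\[
S_n=\sum_{j=1}^nW_{nj},\qquad
W_{nj}=\e_n\{\Delta_{j1}\Delta_{j2}-p_n-x\e_n\}1_{A_n}(T_j,U_j).
\]
Given $(T_j,U_j)\in A_n$, the variable $\Delta_{j1}\Delta_{j2}$ is Bernoulli$(p_n)$, by \eqref{regression}. As $\e_n^2G(A_n)=1/n$,
\[
EW_{nj}=-\frac xn,\qquad EW_{nj}^2=\frac{p_n(1-p_n)+x^2\e_n^2}{n}\,.
\]
Also $|W_{nj}|\le\e_n(1+|x|\e_n)\to0$, so $E|W_{nj}|^3=o(1/n)$. From $|e^{iy}-1-iy+\frac12y^2|\le|y|^3$ and independence we get, for every real $s$,
\[
Ee^{isS_n}=\left(1-\frac{isx+\frac12s^2p(1-p)+o(1)}{n}\right)^{n}\longrightarrow Ee^{is(\xi-x)}.
\]
Thus $S_n\dto\xi-x$. By \eqref{sign}, $S_n=\e_n^2N_n(R_n-x)$, and since $N_n\ge0$,
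\[
P\{S_n<0\}\le P\{R_n\le x\}\le P\{S_n\le0\}.
\]
Both bounds tend to $P\{\xi\le x\}$, because $P\{\xi=x\}=0$. So $R_n\dto\xi$, which is \eqref{general}. With the constants in \eqref{limits},
\[
n^{1/3}\{\tilde F_n(\tau)-p\}=n^{1/3}(p_n-p)+n^{1/3}\e_nR_n
\dto\beta+\frac{\xi}{\sqrt{4cg(\tau)}}\sim N(\beta,\sigma^2).
\tag*{$\Box$}
\]

\end{document}
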